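# The Complexity of Finding Alternative Solutions: A Dichotomy for Every Finite Constraint Language and Every Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a probabilistic network often want several explanations rather than one. For two-layer networks built from a fixed library of tables, finding one most probable explanation is a constraint satisfaction problem, possibly with costs. The dichotomy theorems for such problems do not determine how hard it is to find a second explanation. We prove that, for every finite set of relations on a finite domain and every constant $c$, finding a solution other than $c$ given ones is either solvable in polynomial time or NP-hard. A single symmetry criterion separates the two cases. We then prove that, for every finite set of cost functions with rational or infinite values and every constant $k$, finding $k$ optimal solutions, or all of them if there are fewer, is either solvable in polynomial time or NP-hard. The dichotomies for ordinary and valued constraint satisfaction are the cases $c=0$ and $k=1$, and are used in our proofs.

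## 1 Introduction

A diagnostic system that returns one explanation leaves its user wondering whether another would have served equally well. Kwisthout, Bodlaender and van der Gaag [1] studied the cost of such alternatives. They showed that finding the $k$th most probable explanation in a probabilistic network is $\mathsf{FP}^{\mathsf{PP}}$-complete. Their result depends on exponentially large $k$, and they closed by asking about polynomially bounded $k$.

For unrestricted networks the first explanation is already NP-hard to find. To isolate the cost of an alternative, we fix the library of tables from which networks are built. In two-layer networks, explanations then are the solutions of a constraint satisfaction problem (CSP). Bulatov [2] and Zhuk [3] proved that every finite-domain CSP is in P or NP-complete. The work of Kozik and Ochremiak [4] and of Kolmogorov, Krokhin and Rolínek [5] extends this dichotomy to CSPs with costs.

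The standard route to further solutions is Lawler's method [6], which fixes variables and solves the problem again. Fixing a variable, however, can make an easy library NP-hard, and a second solution may then be either hard or easy to find. For two-element domains the possibilities are known. Creignou and Hébrard [7] classified the enumeration of solutions, and Juban [8] classified the problems of a second and of a unique solution. Fulla, Uppman and Živný [9] classified the search for a best non-constant solution.

On larger domains, Schnoor and Schnoor [10] found further enumeration algorithms and showed that the usual algebraic reductions do not apply; see also [11]. These reductions introduce auxiliary variables, which change the number of solutions. Another-solution problems have also been studied for general NP search problems [12,13]. To the best of our knowledge, no dichotomy for all finite domains has been published, even for the second solution.

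In this paper we give such a dichotomy for every constant number of given solutions (Theorem 1). The problem is NP-complete if some instance has a symmetry of a particular kind, and is in P otherwise. Every finite set of relations therefore has a threshold, possibly infinite, up to which solutions are easy to find and beyond which they are hard to find (Proposition 1). We also obtain a dichotomy for finding $k$ optimal solutions under rational or infinite costs (Theorem 2).

Throughout, $k$ is a constant, and the degree of our polynomials may depend on it. Ties may be broken arbitrarily, whereas [1] breaks them lexicographically. Theorem 2 concerns explanations of maximum probability and does not rank less probable ones.

Our algorithm passes from an instance to a fixed structure one factor at a time, in the manner of a hybrid argument. It uses tractable intermediate structures, as is common for promise CSPs [14]. The structure theory behind it borrows minimal retracts from tame congruence theory [15]. The case distinction in Lemma 2 parallels the semilattice and affine cases in Szendrei's classification of term minimal algebras [16]; we prove what we need directly.

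Section 2 gives definitions and the results that we quote. Sections 3 and 4 treat relations and cost functions, respectively. Section 5 mentions open questions.

## 2 Definitions

We first relate networks to constraints, then define our problems, and finally state three known facts.

### 2.1 Networks and Constraints

Let $D$ be a finite set. A *library* $\Phi$ is a finite set of cost functions $f:D^r\to\mathbb Q\cup\{\infty\}$ of various arities. An *instance* consists of finitely many variables and a sum of terms $f(x_1,\dots,x_r)$ with $f\in\Phi$. Terms may be repeated, and so may the variables within a term. An assignment is *optimal* if its cost is finite and minimum.

Consider a two-layer probabilistic network whose roots are uniformly distributed explanation nodes and whose leaves are evidence nodes. Suppose that a leaf takes its observed value with probability $\beta^{f(\mathbf a)}$ when its parents have values $\mathbf a$, for a common base $0<\beta<1$. The most probable explanations then are the optimal assignments.

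If all these probabilities are 0 or 1, the library amounts to a finite set $\Gamma$ of relations on $D$. An instance then is a family of *constraints* $C$, each requiring a tuple of variables, its *scope*, to take values in a relation $R_C\in\Gamma$. An assignment satisfying all constraints is a *solution*. All solutions are equally probable.

### 2.2 The Problems

The parameters $\Gamma$, $\Phi$, $c\ge0$ and $k\ge1$ are fixed.

ANOTHER$_c(\Gamma)$
**Instance:** An instance over $\Gamma$, and $c$ distinct solutions of it.
**Output:** A solution different from the given ones, or $\perp$ if there is none.

OPTIMA$_k(\Phi)$
**Instance:** An instance over $\Phi$.
**Output:** $k$ distinct optimal assignments, or all of them if there are fewer than $k$.

### 2.3 Known Complexity Results

An operation $t$ of arity $p\ge2$ is *idempotent* if $t(x,\dots,x)=x$. It is *cyclic* if $t(x_1,\dots,x_p)=t(x_2,\dots,x_p,x_1)$. A *polymorphism* of a relational structure is an operation that preserves its relations. A finite structure is a *core* if all its endomorphisms are automorphisms. Every finite structure retracts onto a core, which has the same CSP.

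**Fact 1** [2,3]. *If a finite structure has an idempotent cyclic polymorphism, then its CSP can be solved in polynomial time, also when values are prescribed for some variables.*

**Fact 2** [17,18]. *Let $H$ be a finite core. Either the CSP of $H$ is NP-complete, or for every unary relation $S$ of $H$ and every prime $p>|S|$, some idempotent $p$-ary polymorphism of $H$ is cyclic on $S$.*

Fact 2 combines the hardness of cores without a Taylor polymorphism with the cyclic term theorem, applied to the subalgebra $S$.

A *fractional assignment* of an instance consists of a distribution $\mu_x$ on values for each variable $x$ and a distribution $\mu_C$ on tuples for each term $C$. The $i$th marginal of $\mu_C$ must be the distribution of the $i$th variable of $C$.

**Fact 3** [4,5]. *For every library $\Phi$ there is a set $D'\subseteq D$ such that restricting all variables to $D'$ never changes the optimum. Moreover, either computing the optimum is NP-hard, or both of the following hold.*

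1. *The relations $\{\mathbf a\in (D')^r: f(\mathbf a)<\infty\}$, for $f\in\Phi$, have a common idempotent cyclic polymorphism on $D'$.*
2. *For any instance, let $F_x$ be the set of values of $x$ in finite-cost assignments into $D'$. The optimum equals the least expected cost of a fractional assignment with each $\mu_x$ supported in $F_x$.*

## 3 Complexity of Finding Another Solution

We classify ANOTHER$_c(\Gamma)$ by the following criterion. Let $X$ be an instance over $\Gamma$. Let $\sigma$ be a permutation of its variables such that $\sigma^p$ is the identity for some prime $p>|D|$, and such that $h\circ\sigma$ is a solution whenever $h$ is. A solution is *symmetric* if $h\circ\sigma=h$. We call $(X,\sigma)$ a *$c$-obstruction* if

1. $X$ has exactly $c$ symmetric solutions and at least one other solution, and
2. each symmetric solution is the only solution with its values on the fixed points of $\sigma$.

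For our running example, let $D=\{0,1,\bar0,\bar1\}$ and $R=\{100,010,001\}$. The relation $R_1=R\cup\{\bar0\bar0\bar0\}$ has a 1-obstruction. Its variables are the vectors in $\{0,1\}^5$, a triple of vectors is constrained if it lies in $R$ in each coordinate, and $\sigma$ shifts the coordinates cyclically. The solutions are the constant $\bar0$ and the five projections.

Now let $R_2$ consist of $R$ and all barred triples with an even number of entries $\bar1$. Fixing variables to 1 gives an NP-hard problem, so Lawler's method fails. Another solution is nevertheless easy to find. In a connected instance, the barred solutions form the kernel of a linear system modulo 2, and the unbarred solutions lie in one coset of that kernel. Either the kernel supplies another solution, or the coset is small enough to be searched. We will see that the absence of an obstruction always has an algorithmic benefit of this kind.

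### 3.1 Sorted Structures

Fix an instance $B$ over $\Gamma$, whose variables we call *sorts*. A *$B$-structure* $T$ has a non-empty finite set $T_b$ for each sort $b$. It also has a non-empty relation $T_C\subseteq T_{b_1}\times\dots\times T_{b_r}$ for each constraint $C$ of $B$ with scope $(b_1,\dots,b_r)$.

Products and homomorphisms are defined sort by sort, and a polymorphism of $T$ is a homomorphism $T^m\to T$. The *image* of a homomorphism consists of the images of all elements and tuples. A homomorphism is *onto* if its image is the whole target. For $f:T\to T'$, the map $f^{\times r}:T^r\to (T')^r$ applies $f$ in each coordinate; it is onto if $f$ is. A *retraction* is an endomorphism $\varepsilon$ with $\varepsilon\circ\varepsilon=\varepsilon$. Every endomorphism has a positive iterate that is a retraction.

We also read $T$ as an instance over $\Gamma$. Its variables are the elements of the disjoint sets $T_b$, and every tuple of $T_C$ is constrained by $R_C$. Its solutions are the homomorphisms to the structure $\mathbf D$ with $\mathbf D_b=D$ and $\mathbf D_C=R_C$. We write $\mathbf 1$ for the structure with one element in each sort; its solutions are those of $B$.

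Our algorithm is built from the following test.

**Lemma 1.** *Fix $B$-structures $A$ and $K$, where $K$ has an idempotent cyclic polymorphism. Fix a homomorphism $g:A^m\to K$ and an element $u=(a_1,\dots,a_m)\in A_b^m$. Given a $B$-structure $I$ and an element $x\in I_b$, one can find in polynomial time either*

- *a homomorphism $I\to K$ that maps $x$ to $g(u)$, or*
- *an index $j$ such that no homomorphism $I\to A$ maps $x$ to $a_j$.*

*Proof.* For $j=0,\dots,m$, ask whether some homomorphism $I^j\times A^{m-j}\to K$ maps $(x,\dots,x,a_{j+1},\dots,a_m)$ to $g(u)$. These questions have polynomial size. Fact 1 answers them and supplies the homomorphisms. To apply it, take the disjoint union of the sorts of $K$, and give the cyclic operation one fixed value on all arguments of mixed sorts.

The answer for $j=0$ is yes. If the answer for $j=m$ is yes, restrict that homomorphism to the diagonal of $I^m$. Otherwise, some $j$ has answer no while $j-1$ has answer yes. A homomorphism $I\to A$ mapping $x$ to $a_j$, applied in the $j$th factor, would turn a witness for $j-1$ into a witness for $j$. So no such homomorphism exists. □

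### 3.2 Finding a Tractable Structure or an Obstruction

On a power $T^p$, we write $\sigma$ for the cyclic shift and $\Delta$ for the diagonal copy of $T$. Suppose that there is exactly one homomorphism $\mathbf 1\to T$. We then denote its value in each sort by 0. The constant map 0 is an endomorphism, and by uniqueness every polymorphism maps $(0,\dots,0)$ to 0. A map *vanishes* on a set if it is 0 whenever its arguments come from that set. It is *zero* if it vanishes everywhere.

**Lemma 2.** *Let $T$ have exactly one homomorphism from $\mathbf 1$. Let $V\subseteq T_b$ contain a non-zero element and be closed under the polymorphisms of $T$. Assume that*

- *(T1) every polymorphism that vanishes on $V$ is zero;*
- *(T2) for $v,v'\in V$ with $v\neq0$, some endomorphism maps $v$ to $v'$;*
- *(T3) every endomorphism that does not vanish on $V$ is an automorphism.*

*Let $p>|V|$ be prime. Then $T^p$ has a retraction $\rho$ that commutes with $\sigma$, fixes $\Delta$ pointwise, and has an image $X$ with the following property: for all $r$, every homomorphism $X^r\to T$ that vanishes on $\Delta^r$ is zero.*

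*Proof.* If every polymorphism that vanishes on constant tuples is zero, we let $\rho$ be the identity. So assume that some non-zero polymorphism $g$ satisfies $g(x,\dots,x)=0$.

For $v,v'\in V$, write $v\approx v'$ if
$$f(v,\mathbf c)=0\iff f(v',\mathbf c)=0$$
for all polymorphisms $f$ and all tuples $\mathbf c$ over $V$. This equivalence relation is preserved by polymorphisms, and the class of 0 is $\{0\}$. We construct an idempotent $p$-ary polymorphism $t$ such that
$$t(\mathbf a)\approx t(\sigma\mathbf a)\quad\text{for all }\mathbf a\in V^p.\tag{1}$$
Call a tuple over $V$ *axial* if at most one of its entries is non-zero.

*Case 1: some non-zero polymorphism $f$ vanishes on all axial tuples.* By (T1), $f$ is non-zero at some tuple over $V$. Choose such a tuple with the fewest non-zero entries, say $(c_1,\dots,c_j,0,\dots,0)$, where $j\ge2$. Given non-zero $v,v'\in V$, use (T2) to find endomorphisms with $\gamma_1v=c_1$ and $\gamma_iv'=c_i$ for $i\ge2$. The polymorphism
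$$\mu_{v,v'}(x,y)=f(\gamma_1x,\gamma_2y,\dots,\gamma_jy,0,\dots,0)$$
is non-zero at $(v,v')$. On $V$, it is 0 whenever one of its arguments is 0.

Fix a non-zero $v\in V$. Among the $p$-ary polymorphisms that are non-zero at $(v,\dots,v)$, choose $t$ to be non-zero at the fewest tuples of $V^p$. By (T3), $x\mapsto t(x,\dots,x)$ is an automorphism. After composing with its inverse, we may assume that $t$ is idempotent.

Suppose that $\mathbf a\in V^p$ and $t(\mathbf a)\ne0$. Let $h$ be any $p$-ary polymorphism that is non-zero at some constant tuple over $V$. By (T3), $v'=h(v,\dots,v)$ is non-zero. Then $h(\mathbf a)\neq0$, since otherwise $\mu_{v,v'}(t,h)$ would contradict the choice of $t$.

Some entry $a_i$ is non-zero. Suppose that $f'(a_i,\mathbf c)\neq0$ for a polymorphism $f'$ and a tuple $\mathbf c$ over $V$. By (T2), we can write $\mathbf c=(\gamma'_1a_i,\gamma'_2a_i,\dots)$. Taking $h(\mathbf x)=f'(x_l,\gamma'_1x_i,\gamma'_2x_i,\dots)$ in the previous paragraph gives $f'(a_l,\mathbf c)\ne0$ for every $l$. In particular all entries of $\mathbf a$ are non-zero. We can therefore exchange $i$ and $l$, and find that all entries are equivalent.

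Thus, if $t(\mathbf a)$ or $t(\sigma\mathbf a)$ is non-zero, both are equivalent to $t(a_1,\dots,a_1)=a_1$. This proves (1).

*Case 2: every polymorphism that vanishes on all axial tuples is zero.* Then $g$ is non-zero at an axial tuple, say one with a non-zero first entry. By (T3), $\alpha(x)=g(x,0,\dots,0)$ is an automorphism. Hence $d(x,y)=\alpha^{-1}g(x,y,\dots,y)$ satisfies
$$d(x,0)=x,\qquad d(x,x)=0.$$

We claim that polymorphisms $h,h'$ that agree on axial tuples have equivalent values on all tuples over $V$. For any polymorphism $f$, the operation
$$d\big(f(h(\mathbf x),\mathbf z),\,f(h'(\mathbf x),\mathbf z)\big)$$
vanishes on axial tuples and is therefore zero. So $f(h'(\mathbf a),\mathbf c)=0$ implies $f(h(\mathbf a),\mathbf c)=0$. The claim follows by symmetry.

The endomorphism $\gamma(y)=d(0,y)$ does not vanish on $V$. Otherwise $d$ would agree with the first projection on axial tuples, and the claim would give $0=d(v,v)\approx v$ for all $v\in V$. So $\gamma$ is an automorphism, and $x+y:=d(x,\gamma^{-1}y)$ has neutral element 0. By the claim, $+$ makes $V/{\approx}$ a commutative monoid.

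The polymorphism $x_1+\dots+x_p$, bracketed from the left, therefore satisfies (1). It is non-zero at $(v,\dots,v)$ for $v\neq0$, since otherwise the class of $v$ would generate a group of order $p>|V|$. By (T3), we can make it idempotent by composing with an automorphism. This gives $t$.

In both cases, define
$$\tau(\mathbf x)=\big(t(\mathbf x),t(\sigma\mathbf x),\dots,t(\sigma^{p-1}\mathbf x)\big).$$
This endomorphism of $T^p$ commutes with $\sigma$ and fixes $\Delta$. Let $\rho$ be a positive iterate of $\tau$ that is a retraction. By (1), the entries of $\rho(\mathbf a)$ are equivalent to each other for every $\mathbf a\in V^p$.

Let $Q:X^r\to T$ vanish on $\Delta^r$, and consider the polymorphism $Q'=Q\circ\rho^{\times r}$. Its value at a tuple over $V$ is unchanged if we apply $\rho$ to each block. This value is therefore equivalent to a value of $Q'$ on $\Delta^r$, and so it is 0. By (T1), $Q'$ is zero, and hence so is $Q$. □

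Now let $s_1,\dots,s_c$ be solutions of $B$, and let $Z$ be a set of sorts on which their restrictions are pairwise different. A solution of a $B$-structure is *old* if, for some $i$, it has the constant value $s_i(b)$ on every sort $b$. Otherwise it is *new*. A $B$-structure is *anchored* if it has one element in each sort of $Z$. Powers and images of anchored structures are anchored.

Every new solution $q$ of an anchored structure $T$ has a *marker*: an element $u$ such that $q\circ h$ is new for every homomorphism $h$ into $T$ that takes the value $u$. Indeed, at most one $s_i$ agrees with $q$ on $Z$. If there is one, choose $u$ where $q$ differs from it. If there is none, any $u$ will do.

**Lemma 3.** *Let $A$ be an anchored $B$-structure with a new solution. Then some power of $A$ maps onto a $B$-structure that either*

- *(a) has a new solution and an idempotent cyclic polymorphism, or*
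- *(b) forms a $c$-obstruction with a suitable permutation.*

*Proof.* If $\mathbf 1$ has a new solution, then (a) holds. We may therefore assume that every solution that is constant on each sort is old.

*Step 1: a minimal image.* Let $\mathcal G$ be the set of images of new solutions of powers of $A$. It is a finite, non-empty set of substructures of $\mathbf D$. Write $G\rightsquigarrow G'$ if a power of $G$ maps onto $G'$; this is a preorder. Among those $G\in\mathcal G$ for which $G\rightsquigarrow G'\in\mathcal G$ implies $G'\rightsquigarrow G$, choose one with the fewest elements. It suffices to obtain (a) or (b) from a power of $G$.

We regard homomorphisms into $G$ as solutions. The choice of $G$ has two consequences.

- (G1) Let a power of $G$ map onto $X$, and let $q$ be a new solution of $X$. Then some homomorphism $w:q(X)^r\to G$ is onto. In particular, $w\circ q^{\times r}:X^r\to G$ is new.
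- (G2) Every new polymorphism of $G$ takes all elements of $G$ as values, because its image was also a candidate for $G$.

*Step 2: a symmetric instance.* We construct a retraction $\varepsilon$ of a power $G^m$ whose image $T$ has a new solution. We also construct, for a prime $p>|D|$, a retraction $\rho$ of $T^p$ that commutes with $\sigma$ and fixes $\Delta$. Its image $X$ will satisfy the following for all $r$:
$$\text{every new homomorphism }X^r\to G\text{ has a new restriction to }\Delta^r.\tag{2}$$

If there is no homomorphism $\mathbf 1\to G$, then all homomorphisms into $G$ are new. In that case take $T=G$ and $X=G^p$.

Otherwise there is exactly one such homomorphism, since each is old and $G$ is anchored. Call it 0. A homomorphism into $G$ is now old exactly when it is zero.

A *subalgebra* is a non-empty subset of one sort of $G$ that is closed under polymorphisms. It is *faithful* if no non-zero polymorphism vanishes on it. For polymorphisms $f$ and $g$, put
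$$(f*g)(\mathbf x_1,\dots,\mathbf x_n)=f(g(\mathbf x_1),\dots,g(\mathbf x_n)).$$
By (G2), $f*g$ is non-zero if $f$ and $g$ are. It vanishes on every subalgebra on which $f$ or $g$ vanishes. Hence a single non-zero polymorphism $\varphi$ vanishes on all subalgebras that are not faithful. It follows that some sort $G_b$ is faithful.

Let $U\subseteq G_b$ be a minimal faithful subalgebra; note that $U\neq\{0\}$. The values of $\varphi$ on $U$ generate $U$, since otherwise $\varphi*\varphi$ would vanish on $U$.

Let $\mathbf u\in U^m$ list the elements of $U$. Each entry of $\mathbf u$ is obtained by applying a polymorphism to values of $\varphi$ at entries of $\mathbf u$. Read the entries in these expressions as variables. This gives an endomorphism of $G^m$ that fixes $\mathbf u$ and maps to 0 every tuple of $U^m$ whose entries do not generate $U$. An iterate of it is a retraction with the same properties.

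Among the retractions of $G^m$ that vanish on these non-generating tuples but not on all of $U^m$, choose $\varepsilon$ whose image $T$ has the fewest elements. Put $V=\varepsilon(U^m)=T_b\cap U^m$. Some coordinate projection $T\to G$ is non-zero, so $T$ has a new solution. Also, 0 is the only homomorphism $\mathbf 1\to T$. We check the other hypotheses of Lemma 2.

- If $f$ is an $r$-ary polymorphism of $T$, the coordinates of $f\circ\varepsilon^{\times r}$ are polymorphisms of $G$. So $f$ preserves $V$, and the faithfulness of $U$ gives (T1).
- The entries of a non-zero $v\in V$ generate $U$. So an endomorphism of $G^m$ maps $v$ to any given $v'\in V$. Composing with $\varepsilon$ gives (T2).
- Let $f$ be an endomorphism of $T$ with $f(v)\neq0$ for some $v\in V$. By (T2), some $h\circ f$ fixes $v$. Let $\theta$ be a positive iterate of $h\circ f$ that is a retraction. Then $\theta\circ\varepsilon$ was a candidate for $\varepsilon$, so $\theta$ is surjective. Hence $f$ is a bijective endomorphism of a finite structure, which gives (T3).

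Apply Lemma 2 with a prime $p>\max(|D|,|V|)$. Suppose that a new $Q:X^r\to G$ vanishes on $\Delta^r$. Since $X$ is a retract of a power of $G$, (G2) shows that $Q$ takes all values. Then $\varepsilon\circ Q^{\times m}:X^{rm}\to T$ is non-zero and vanishes on $\Delta^{rm}$, contrary to Lemma 2. This proves (2).

*Step 3: the two outcomes.* The fixed points of $\sigma$ on $X$ are the elements of $\Delta$. The $c$ old solutions of $X$ are symmetric and differ from each other on $\Delta$. Projecting to $T$ shows that $X$ also has a new solution.

Let $q$ be any new solution of $X$, and take $Q=w\circ q^{\times r}$ from (G1). If $q$ were old on $\Delta$, then $Q$ would be constant on each sort of $\Delta^r$, contrary to (2). So each old solution is the only solution with its values on $\Delta$. If no new solution is symmetric, then $(X,\sigma)$ is a $c$-obstruction and (b) holds.

Otherwise choose $q$ symmetric. Then $Q$ is unchanged when its $r$ blocks are shifted. Compose $Q$ with $\rho$ in each block and with $\varepsilon$ in each entry, and group the arguments by their position in the blocks. This gives a homomorphism
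$$F:(G^{N})^p\to G,\qquad N=mr,$$
that is cyclic in its $p$ arguments. By (2), its diagonal $\delta(\mathbf y)=F(\mathbf y,\dots,\mathbf y)$ is new. By (G2), $\delta$ takes all values.

Choose a marker for the inclusion $G\subseteq\mathbf D$, and let $\mathbf z$ list the $n$ elements of its sort. Each entry of $\mathbf z$ is the value of $\delta$ at some $N$-tuple of entries of $\mathbf z$. So there are homomorphisms $\lambda_1,\dots,\lambda_n:G^n\to G^N$, which merely select coordinates, with $\delta(\lambda_i\mathbf z)=z_i$. Define
$$F'(\mathbf y_1,\dots,\mathbf y_p)=\big(F(\lambda_i\mathbf y_1,\dots,\lambda_i\mathbf y_p)\big)_{i=1}^n.$$
This is a cyclic polymorphism of $G^n$, and its diagonal $\eta$ fixes $\mathbf z$.

Let the iterate $\eta^l$ be a retraction, with image $K$. Then $\eta^{2l-1}\circ F'$ restricts to an idempotent cyclic polymorphism of $K$. Since $\mathbf z\in K$, some coordinate projection of $K$ takes the marker as a value and is a new solution. So (a) holds. □

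For the relation $R_2$ of our example, let $B$ have one sort and one constraint, with the constant $\bar0$ as its old solution. Let $A=(\{0,1\},R)$. Addition modulo 2 maps $A^2$ onto the barred structure, which satisfies (a).

### 3.3 The Dichotomy

**Theorem 1.** *Let $\Gamma$ be a finite set of relations on a finite set, and let $c\geq0$ be fixed. If $\Gamma$ has no $c$-obstruction, then* ANOTHER$_c(\Gamma)$ *is solvable in polynomial time. Otherwise, deciding whether another solution exists is NP-complete.*

*Proof.* We first give the algorithm. Let $I$ be an instance with given solutions $s_1,\dots,s_c$. Choose a set $Z_0$ of at most $c^2$ variables that distinguishes them. We treat each of the constantly many assignments $e:Z_0\to D$ in turn.

We maintain a list $L_x\subseteq D$ for each variable. For each constraint we maintain a list $L_C\subseteq R_C$ of tuples that respect the variable lists. Initially $L_x=\{e(x)\}$ for $x\in Z_0$, and the other lists are as large as possible. Our invariant is that every solution extending $e$ respects all lists. If a list becomes empty, we abandon $e$.

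The *type* of a variable $x$ is $(s_1(x),\dots,s_c(x),L_x)$. The type of a constraint consists of its relation, its list and the sequence of types in its scope. The types that occur form an instance $B$ with solutions $s_1,\dots,s_c$. Grouping by type makes $I$ a $B$-structure. The lists form a $B$-structure $A\subseteq\mathbf D$, which is anchored at the set $Z$ of types of the variables in $Z_0$. The solutions that respect the lists are the homomorphisms $I\to A$.

We call $(B,s_1,\dots,s_c,Z,A)$ the current *configuration*. The number of possible configurations is bounded in terms of $\Gamma$ and $c$.

If the inclusion $A\subseteq\mathbf D$ is old, no new solution extends $e$, and we abandon $e$. Otherwise Lemma 3 applies, and outcome (b) is excluded by assumption. We obtain a homomorphism $g$ from some $A^m$ onto a structure $K$ with an idempotent cyclic polymorphism and a new solution $q$. Choose $u$ such that $g(u)$ is a marker for $q$. These data depend only on the configuration and are built into the algorithm.

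Apply Lemma 1 to any variable $x$ of the sort of $u$. If it returns a homomorphism $h$, then $q\circ h$ is a new solution of $I$, and we output it. If it returns an index $j$, we delete $a_j$ from $L_x$, update the constraint lists and repeat. This preserves the invariant and happens at most $|D|$ times per variable. If every $e$ is abandoned, we output $\perp$.

We turn to hardness; membership of NP is clear. Let $(X,\sigma)$ be a $c$-obstruction with prime $p$, and let $P$ be the set of fixed points of $\sigma$. For each restriction $e:P\to D$ of a non-symmetric solution, let $S_e$ be the set of solutions extending $e$. No member of $S_e$ is symmetric, so $|S_e|\ge p$.

Define a relational structure $H_e$ as follows. Its elements are the pairs $([x],h(x))$, where $h\in S_e$ and $[x]$ is the $\sigma$-orbit of a variable $x$. For each orbit it has a unary relation, consisting of the at most $|D|$ elements with that orbit. It has one further relation,
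$$W=\big\{\,\big(([x],h(x))\big)_{x\in X}: h\in S_e\,\big\}.$$
Choose $e$ maximal, in the sense that a homomorphism $H_e\to H_{e'}$ implies a homomorphism $H_{e'}\to H_e$.

The CSP of $H_e$ is NP-complete. Suppose not, and retract $H_e$ onto a core. In this core $W$ is non-empty and is closed under permuting coordinates by $\sigma$. Take a tuple of it that is constant on as many orbits as possible. It is not constant on some orbit $O$, because $S_e$ has no symmetric member. By Fact 2, an idempotent $p$-ary polymorphism is cyclic on the unary relation of $O$. Applying it to the $p$ shifts of the tuple makes the tuple constant on $O$ and keeps the constant orbits constant. This is a contradiction.

Let $Y$ be an instance of this CSP, and fix any $k\ge1$. Each occurrence of a variable in a constraint prescribes an orbit for it. If some variable is prescribed two orbits, then $Y$ is unsatisfiable. We then output $X$ with each orbit contracted, which has exactly $c$ solutions. Otherwise we build an instance $I_Y$ in four steps.

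1. Delete the variables that occur in no $W$-constraint.
2. Add a disjoint copy of $H_e$, read as an instance, and $k$ further $W$-constraints on fresh variables.
3. For each $z\in P$, identify all variables with orbit $\{z\}$.
4. Replace each $W$-constraint by a copy of the constraints of $X$ on its scope, and drop the unary constraints.

The first three steps do not affect satisfiability over $H_e$.

In a solution of $I_Y$, all copies of $X$ have the same restriction $e'$ to $P$. If $e'$ belongs to a symmetric solution, every copy carries that solution. Conversely, each symmetric solution gives a solution of $I_Y$, because variables are shared only within orbits. We thus obtain exactly $c$ solutions, which we supply as the given ones.

Any other solution gives homomorphisms from both $Y$ and $H_e$ to some $H_{e'}$. By the maximality of $e$, $Y$ is then satisfiable over $H_e$. Conversely, if $Y$ is satisfiable, the $k$ fresh copies give $I_Y$ at least $p^k$ further solutions. □

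The proof also classifies a given pair $(\Gamma,c)$ effectively. One searches in parallel for an obstruction and for the data of outcome (a) for all configurations. At least one search succeeds.

We next consider the problem in which no solutions are given. Let $\kappa(\Gamma)$ be the least $c$ for which $\Gamma$ has a $c$-obstruction, or $\infty$ if there is no such $c$.

**Proposition 1.** *For fixed $k\le\kappa(\Gamma)$, one can find $k$ solutions of an instance over $\Gamma$, or all if there are fewer, in polynomial time. For fixed $k>\kappa(\Gamma)$, deciding whether there are at least $k$ solutions is NP-complete.*

*Proof.* In the first case, run the algorithm of Theorem 1 for $c=0,\dots,k-1$. In the second case, the reduction produces an instance with either exactly $\kappa(\Gamma)$ or at least $p^k\geq k$ solutions. □

In particular, deciding whether an instance has exactly one solution is in P if $\kappa(\Gamma)\ge2$, and is coNP-complete if $\kappa(\Gamma)=1$.

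## 4 Complexity of Finding k Optimal Solutions

We now allow costs. We describe the optimal assignments of an instance by constraints on the same variables, and apply the method of Section 3 to these constraints. The main task is to show that any obstruction we meet can itself be expressed by costs.

Assume that the second alternative of Fact 3 holds for $\Phi$. We may add the zero unary function to $\Phi$ and assume that every variable occurs in a term.

There is a rational probability distribution $\omega$ on maps $\alpha:D\to D'$ such that
$$\mathbb E_{\alpha\sim\omega}\,f(\alpha\mathbf a)\le f(\mathbf a)\quad\text{for all }f\in\Phi\text{ and all }\mathbf a.\tag{3}$$
To see this, take $D$ as the set of variables, and include every term $f(\mathbf a)$ of finite value with an arbitrary positive multiplicity. By Fact 3, some map into $D'$ costs no more than the identity. The minimax theorem, applied to the maps of finite cost, gives (3).

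Let $I$ be an instance, with terms $f_C(x_{C,1},\dots,x_{C,r})$. Facts 1 and 3 allow us to compute the sets $F_x$. If they are empty, there is no optimal assignment. Otherwise the dual of the linear program in Fact 3 gives, in polynomial time, rational numbers $y_{C,i}(a)$ and $m_C$. The $m_C$ sum to the optimum of $I$, and
$$\sum_{(C,i):\,x_{C,i}=x}y_{C,i}(a)=0,\qquad f_C(\mathbf a)+\sum_i y_{C,i}(a_i)\ge m_C\tag{4}$$
whenever the values concerned lie in the sets $F_x$.

Let $E_x$ be the set of $a\in D$ with $\alpha(a)\in F_x$ for all $\alpha$ in the support of $\omega$. By (3), every finite-cost assignment gives $x$ a value in $E_x$. Replace $y_{C,i}(a)$ by $\mathbb E_\alpha\, y_{C,i}(\alpha a)$. By (3) again, (4) now holds for values in the sets $E_x$.

Let $R_C$ be the set of tuples over these sets for which the inequality in (4) is tight. Summing (4) shows that the optimal assignments of $I$ are exactly the solutions of the instance $I'$ with constraints $R_C$. This is an instance over the finite set $\Gamma$ of all relations on $D$ whose arity occurs in $\Phi$.

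**Theorem 2.** *Let $\Phi$ be a finite set of functions on a finite domain with values in $\mathbb Q\cup\{\infty\}$, and let $k\ge1$ be fixed. Then* OPTIMA$_k(\Phi)$ *is solvable in polynomial time or is NP-hard under Turing reductions.*

*Proof.* If computing the optimum is NP-hard, we are done. Otherwise we construct $I'$ and run the algorithm of Theorem 1 on it for $c=0,\dots,k-1$, with two changes.

First, the type of a variable also records $F_x$, and the type of a constraint also records $f_C$. Second, before each round we use linear programming to find a rational fractional assignment with the largest support within the lists. We shrink the lists to its supports, or abandon $e$ if there is no such assignment. This preserves the invariant, because solutions are fractional assignments.

Call a configuration *admissible* if it comes from some instance, with $c<k$ given solutions and with lists that are exactly the supports of a rational fractional assignment. There are finitely many admissible configurations. Call one *leaky* if, for some $m$, there is an assignment $h$ of values to the elements of $A^m$ such that

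- every tuple of every relation $A^m_C$ receives finite cost under $f_C$, and
- some element $u$, of sort $b$, receives a value outside $E_b$.

In a leaky configuration we can always shrink a list. Choose $\alpha$ in the support of $\omega$ with $\alpha(h(u))\notin F_b$. Let $K$ have the set $D'$ in each sort, and let $K_C$ consist of the finite-cost tuples of $f_C$ over $D'$. By Fact 3, $K$ has an idempotent cyclic polymorphism. By (3), $\alpha\circ h$ is a homomorphism $A^m\to K$. Apply Lemma 1 to a variable $x$ of sort $b$. Its first outcome would contradict the definition of $F_x$, so it returns a value that can be deleted.

Now consider the admissible configurations that are not leaky and in which the inclusion $A\subseteq\mathbf D$ is new. If outcome (a) of Lemma 3 holds for all of them, the algorithm runs in polynomial time as before.

Otherwise one of them has a homomorphism $g$ from some $A^m$ onto a $c$-obstruction $X$, with $c<k$. Fix an instance $I$ and a fractional assignment $\mu$ that give rise to this configuration. For an assignment $h$ to the variables of $X$, define
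$$\Psi(h)=\sum_{C}\ \sum_{\mathbf a^1,\dots,\mathbf a^m\in L_C}\mu_C(\mathbf a^1)\cdots\mu_C(\mathbf a^m)\;f_C\big(hg(\mathbf a^1,\dots,\mathbf a^m)\big).$$
Here $C$ ranges over the terms of $I$, and $hg$ is applied coordinatewise. All coefficients are positive and rational, so a positive multiple of $\Psi$ is an instance over $\Phi$. Since $g$ is onto, the terms of $\Psi$ correspond to all constraints of $X$.

Suppose that $\Psi(h)$ is finite. The configuration is not leaky, so $hg$ takes its values in the sets $E_b$. Add the numbers $y_{C,i}$ from (4) to each term. The addition at a position $(C,i)$ with $x_{C,i}=x$ contributes
$$\mathbb E\;y_{C,i}\big(hg(a^1,\dots,a^m)\big),$$
where $a^1,\dots,a^m$ are drawn independently from $\mu_x$. By (4), these contributions cancel for each $x$. Hence $\Psi(h)\ge\sum_Cm_C$, with equality exactly when $h$ is a solution of $X$.

Take the reduction in Theorem 1 and replace each copy of $X$ by a copy of this multiple of $\Psi$. Whenever $I_Y$ has a solution, the optimal assignments of the resulting instance are exactly the solutions of $I_Y$.

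If $Y$ is satisfiable, OPTIMA$_k(\Phi)$ therefore returns $k>c$ solutions of $I_Y$. If $Y$ is unsatisfiable, $I_Y$ has only $c$ solutions. Inspecting the output thus decides an NP-complete problem. □

## 5 Conclusion

We have classified the problem of finding a solution other than $c$ given ones, for every finite constraint language and every constant $c$. We have also shown that finding a constant number of optimal solutions obeys a dichotomy for every finite library with rational or infinite costs. For two-layer networks with deterministic evidence tables, this settles the complexity of finding the $k$ best explanations for each fixed $k$, with arbitrary tie-breaking. For evidence tables whose non-zero entries are rational powers of a common base, it gives a dichotomy for finding $k$ explanations of maximum probability.

Two questions are not answered by our proofs. One is whether a dichotomy between polynomial time and NP-hardness holds when $k$ grows polynomially with the network, which is the range proposed in [1]. The other is whether it holds when the list must continue with explanations that are less probable than the best.

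## References

1. Kwisthout, J.H.P., Bodlaender, H.L., van der Gaag, L.C.: The complexity of finding kth most probable explanations in probabilistic networks. In: SOFSEM 2011, LNCS 6543, pp. 356–367 (2011)
2. Bulatov, A.A.: A dichotomy theorem for nonuniform CSPs. In: FOCS 2017, pp. 319–330 (2017)
3. Zhuk, D.: A proof of the CSP dichotomy conjecture. Journal of the ACM 67(5) (2020)
4. Kozik, M., Ochremiak, J.: Algebraic properties of valued constraint satisfaction problem. In: ICALP 2015, LNCS 9134, pp. 846–858 (2015)
5. Kolmogorov, V., Krokhin, A., Rolínek, M.: The complexity of general-valued CSPs. SIAM Journal on Computing 46, 1087–1110 (2017)
6. Lawler, E.L.: A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science 18, 401–405 (1972)
7. Creignou, N., Hébrard, J.-J.: On generating all solutions of generalized satisfiability problems. RAIRO Theoretical Informatics and Applications 31, 499–511 (1997)
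8. Juban, L.: Dichotomy theorem for the generalized unique satisfiability problem. In: FCT 1999, LNCS 1684, pp. 327–337 (1999)
9. Fulla, P., Uppman, H., Živný, S.: The complexity of Boolean surjective general-valued CSPs. ACM Transactions on Computation Theory 11(1); arXiv:1702.04679
10. Schnoor, H., Schnoor, I.: Enumerating all solutions for constraint satisfaction problems. In: STACS 2007, LNCS 4393, pp. 694–705 (2007)
11. Bulatov, A.A., Dalmau, V., Grohe, M., Marx, D.: Enumerating homomorphisms. Journal of Computer and System Sciences 78, 638–650 (2012)
12. Yato, T., Seta, T.: Complexity and completeness of finding another solution and its application to puzzles. IEICE Transactions on Fundamentals E86-A, 1052–1060 (2003)
13. Farhat, S.: The complexity of finding additional solutions. arXiv:2610.12804 (2026)
14. Barto, L., Bulín, J., Krokhin, A., Opršal, J.: Algebraic approach to promise constraint satisfaction. Journal of the ACM 68(4) (2021)
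15. Hobby, D., McKenzie, R.: The Structure of Finite Algebras. Contemporary Mathematics 76. American Mathematical Society (1988)
16. Szendrei, Á.: Term minimal algebras. Algebra Universalis 32, 439–477 (1994)
17. Bulatov, A., Jeavons, P., Krokhin, A.: Classifying the complexity of constraints using finite algebras. SIAM Journal on Computing 34, 720–742 (2005)
18. Barto, L., Kozik, M.: Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Logical Methods in Computer Science 8(1) (2012)
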